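\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\prox}{prox}

\title{Skipping the Prox Is Zero-Mean Noise:\\ A Short Proof of the ProxSkip Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for \alg{ProxSkip}, the method of \citet{MMSR} that minimizes $f+\psi$ while calling the prox of $\psi$ only with probability $p$ per iteration. The theorem says that, with stepsize $\gamma\le 1/L$ and an $L$-smooth, $\mu$-strongly convex $f$, a Lyapunov function contracts in expectation by the factor $1-\min\{\gamma\mu,p^2\}$. In the original analysis, $p^2$ appears at the end of a computation in which squares are expanded and inner products cancelled. We replace this computation by a single inequality that holds for each outcome of the coin and displays the iteration as a gradient step plus zero-mean noise. The rate can then be read off: $1-p^2$ is the variance $p(1-p)$ of the coin plus the probability $1-p$ of a skip. Assumptions, parameter ranges and constants are unchanged, and the proof starts from the definitions and first-order optimality. The stochastic and decentralized versions of the theorem follow in a few more lines each.
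\end{abstract}

\section{Introduction}

Consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)+\psi(x),
\end{equation}
in which $f\colon\R^d\to\R$ is accessed through its gradient, and the convex function $\psi\colon\R^d\to\R\cup\{+\infty\}$ through the maps
\[
\prox_{\eta\psi}(z)\coloneqq\arg\min_{y\in\R^d}\Bigl\{\psi(y)+\tfrac1{2\eta}\|y-z\|^2\Bigr\},\qquad \eta>0.
\]
The second kind of access can be far more costly than the first. In federated learning, for instance, each prox is a round of communication.

\subsection{Prox skipping}

\alg{ProxSkip} \citep{MMSR} was designed for this situation. Its inputs are a stepsize $\gamma>0$, a probability $p\in(0,1]$, a starting point $x_0\in\R^d$ and a control variate $h_0\in\R^d$. With independent coins $\theta_t\in\{0,1\}$ of mean $p$, it iterates
\begin{subequations}\label{eq:alg}
\begin{align}
\hat x_{t+1}&=x_t-\gamma(\nabla f(x_t)-h_t),\label{eq:hat}\\
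x_{t+1}&=\begin{cases}
\prox_{\frac\gamma p\psi}\bigl(\hat x_{t+1}-\frac\gamma p h_t\bigr)&\text{if }\theta_t=1,\\
\hat x_{t+1}&\text{if }\theta_t=0,
\end{cases}\label{eq:x}\\
h_{t+1}&=h_t+\tfrac p\gamma(x_{t+1}-\hat x_{t+1}).\label{eq:h}
\end{align}
\end{subequations}
The main result of \citet[Theorem~3.6]{MMSR}, restated below as Theorem~\ref{thm:main}, implies that $\cO(\sqrt\kappa\log\frac1\varepsilon)$ prox calls suffice for accuracy $\varepsilon$, where $\kappa$ is the condition number of $f$. The corresponding bound for proximal gradient descent is $\cO(\kappa\log\frac1\varepsilon)$.

\subsection{Existing analyses}

The core of the original proof is a lemma established in five steps \citep[Lemma~3.4]{MMSR}. The solution is written as a fixed point of the prox, the two branches of \eqref{eq:x} are averaged, and firm nonexpansiveness is applied. The result is then expanded, regrouped, and expanded again around the plain gradient step, at which point the inner products cancel. A second lemma treats the gradient step by cocoercivity. The recent account of \citet{M26} retains the two-lemma scheme, and this is the shortest earlier proof we know of.

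Later work mostly aimed at greater generality or better rates. \citet{MYR} allow variance-reduced gradients, \citet{ZCSL} treat variational inequalities, and \citet{MSR} replace the coin by an unbiased compressor. \citet[Theorem~3]{CR} obtain the result, with a better constant and larger stepsizes, as a special case of their theory for the primal--dual method \alg{RandProx}. There the coin is modeled as a zero-mean error in the \emph{output} of the prox of the conjugate of $\psi$, so the variance of the error depends on the value of that prox. \citet{HH} improve the dependence on small $p$ by changing the Lyapunov function.

\subsection{Stochastic proximal point methods}

A different viewpoint comes from \alg{Point-SAGA} \citep{D16}. It applies the prox of a random summand of the objective to the current iterate plus a zero-mean correction, so here the noise sits in the \emph{input} of the prox. \citet{MR} combine such steps with a gradient step, and \citet{CGR} analyze an arbitrary-sampling method that contains both \alg{Point-SAGA} and \alg{ProxSkip}. The two algorithms are thus known to be related. Can this relation be used to remove the computation from the proof of the \alg{ProxSkip} theorem?

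\section{Contributions}

\subsection{One inequality for both outcomes of the coin}

We show that it can. Let $v_t$ be the error after a plain gradient step, $b_t$ the scaled error of the control variate, and $\Psi_t$ the Lyapunov function; see \eqref{eq:errors} and \eqref{eq:lyap}. Our proof rests on the bound
\[
\Psi_{t+1}\le\|v_t+(p-\theta_t)b_t\|^2+(1-\theta_t)\|b_t\|^2 .
\]
For $\theta_t=0$ this is the definition of $\Psi_{t+1}$, and for $\theta_t=1$ it says that one inner product is nonpositive. Since $p-\theta_t$ has mean zero, no cross term survives the expectation, and nothing is left to cancel. To our knowledge, the theorem has not been proved in this way before. Table~\ref{tab:compare} lists what is saved.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.17\textwidth}p{0.39\textwidth}p{0.36\textwidth}@{}}
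\toprule
 & \citet{MMSR} & This paper\\
\midrule
Prox step & fixed-point equation for the solution; firm nonexpansiveness (quoted) & sum of two subgradient inequalities\\[3pt]
Factor $1-p^2$ & average the branches, expand, regroup, substitute, expand again, cancel & mean and variance of the coin\\[3pt]
Gradient step & Bregman divergences; cocoercivity bound (quoted) & one chain of function values\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is borrowed.} The theorem, its Lyapunov function, and the separate treatment of the prox and gradient steps are due to \citet{MMSR}. The use of an unbiased prox input comes from \citet{D16}. The sign condition that we use is monotonicity of the subdifferential, which is also the source of firm nonexpansiveness. Lemma~\ref{lem:grad} is classical. We prove it by the textbook device of subtracting a linear function from $f$ \citep[proof of Theorem~2.1.5]{N04}, so that no part of the work is left to a citation.

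\subsection{Extensions}

The argument also covers the two variants studied by \citet{MMSR}; see Section~\ref{sec:ext}. With stochastic gradients, the inequality above holds as it stands. In the decentralized setting it acquires one additional term, which makes their auxiliary primal--dual method and its separate analysis unnecessary for that result.

\section{Theory}\label{sec:theory}

The whole proof of the main theorem is in this section.

\subsection{Assumptions}

\begin{assumption}\label{as:f}
The function $f$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. Thus, for all $x,y\in\R^d$,
\begin{equation}\label{eq:quad}
\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:psi}
The function $\psi$ is convex, closed and proper.
\end{assumption}

Both assumptions are in force throughout the section. Let $x_\star$ be the unique solution of \eqref{eq:problem} and let $h_\star\coloneqq\nabla f(x_\star)$. First-order optimality gives $-h_\star\in\partial\psi(x_\star)$; Appendix~\ref{app:facts} recalls this and the monotonicity of $\partial\psi$.

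\subsection{Error variables}

Define
\begin{equation}\label{eq:errors}
a_t\coloneqq x_t-x_\star,\qquad b_t\coloneqq\tfrac\gamma p(h_t-h_\star),\qquad v_t\coloneqq a_t-\gamma(\nabla f(x_t)-h_\star).
\end{equation}
The Lyapunov function of \citet{MMSR} is
\begin{equation}\label{eq:lyap}
\Psi_t\coloneqq\|x_t-x_\star\|^2+\tfrac{\gamma^2}{p^2}\|h_t-h_\star\|^2=\|a_t\|^2+\|b_t\|^2.
\end{equation}
In this notation, the updates \eqref{eq:hat} and \eqref{eq:h} read
\begin{equation}\label{eq:dyn}
\hat x_{t+1}-x_\star=v_t+pb_t,\qquad a_{t+1}-b_{t+1}=v_t+(p-1)b_t.
\end{equation}

\subsection{Two short lemmas}

The first lemma concerns only $\psi$, and involves no expectation.

\begin{lemma}\label{lem:coin}
For either value of $\theta_t$,
\begin{equation}\label{eq:key}
\Psi_{t+1}\le\|v_t+(p-\theta_t)b_t\|^2+(1-\theta_t)\|b_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\theta_t=0$, then $a_{t+1}=v_t+pb_t$ and $b_{t+1}=b_t$, so equality holds. If $\theta_t=1$, then by \eqref{eq:h} the optimality condition of the prox is $-h_{t+1}\in\partial\psi(x_{t+1})$. As $-h_\star\in\partial\psi(x_\star)$, monotonicity gives $\langle a_{t+1},b_{t+1}\rangle\le0$. Hence $\Psi_{t+1}\le\|a_{t+1}-b_{t+1}\|^2$, which is \eqref{eq:key} by \eqref{eq:dyn}.
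\end{proof}

The second lemma concerns only $f$.

\begin{lemma}\label{lem:grad}
If $0<\gamma\le1/L$, then $\|v_t\|^2\le(1-\gamma\mu)\|a_t\|^2$.
\end{lemma}

\begin{proof}
The function $F\coloneqq f-\langle h_\star,\cdot\rangle$ satisfies \eqref{eq:quad} and has zero gradient at $x_\star$, so $x_\star$ minimizes it. With $u\coloneqq\nabla F(x_t)$, the lower and upper bounds in \eqref{eq:quad} give
\begin{equation}\label{eq:chain}
F(x_t)-\langle u,a_t\rangle+\tfrac\mu2\|a_t\|^2\le F(x_\star)\le F(x_t-\gamma u)\le F(x_t)-\tfrac\gamma2\|u\|^2.
\end{equation}
Comparing the two ends, $\|v_t\|^2=\|a_t\|^2-2\gamma\langle u,a_t\rangle+\gamma^2\|u\|^2\le(1-\gamma\mu)\|a_t\|^2$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[{\citealp[Theorem~3.6]{MMSR}}]\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:psi}, run \eqref{eq:alg} from any $x_0,h_0\in\R^d$ with $0<\gamma\le1/L$ and $0<p\le1$. Set $\zeta\coloneqq\min\{\gamma\mu,p^2\}$. For every $T\ge0$,
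\[
\E[\Psi_T]\le(1-\zeta)^T\Psi_0 .
\]
\end{theorem}

\begin{proof}
Let $\E_t$ denote expectation conditional on the iterations before $t$, which determine $a_t$, $b_t$ and $v_t$. The variable $p-\theta_t$ has mean $0$ and variance $p(1-p)$, so the two lemmas give
\begin{align}
\E_t[\Psi_{t+1}]&\le\|v_t\|^2+p(1-p)\|b_t\|^2+(1-p)\|b_t\|^2\label{eq:avg}\\
&\le(1-\gamma\mu)\|a_t\|^2+(1-p^2)\|b_t\|^2\le(1-\zeta)\Psi_t.\notag
\end{align}
Take full expectations and iterate.
\end{proof}

\subsection{Where does $p^2$ come from?}

If a prox with parameter $0$ is read as the identity map, then \eqref{eq:hat} and \eqref{eq:x} merge into
\[
x_{t+1}=\prox_{\frac{\theta_t}{p}\gamma\psi}\Bigl(x_t-\gamma\nabla f(x_t)+\gamma\bigl(1-\tfrac{\theta_t}p\bigr)h_t\Bigr).
\]
This is a proximal gradient step in which $\psi$ carries a random weight of mean one and the input carries noise of mean zero. Inequality \eqref{eq:avg} accounts for the two effects of the coin. With probability $p$ the control variate is overwritten, which gains $p\|b_t\|^2$ on average. The noise costs its variance, $p(1-p)\|b_t\|^2$. The net gain is $p^2\|b_t\|^2$.

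This accounting can be exact. The only quantity dropped in Lemma~\ref{lem:coin} is $2\theta_t\langle a_{t+1},b_{t+1}\rangle$. It vanishes when $\psi$ is the indicator function of a subspace, because after a prox $a_{t+1}$ lies in the subspace and $b_{t+1}$ is orthogonal to it. If moreover $x_0=x_\star$, then $v_0=0$ and $\E[\Psi_1]=(1-p^2)\Psi_0$.

Matching the gain $p^2$ with the gain $\gamma\mu$ of the gradient step yields the known complexity.

\begin{corollary}\label{cor:complexity}
Let $\kappa=L/\mu$, $\gamma=1/L$, $p=1/\sqrt\kappa$ and $0<\varepsilon<1$. After $T=\lceil\kappa\log\frac1\varepsilon\rceil$ iterations, $\E[\Psi_T]\le\varepsilon\Psi_0$, and the expected number of prox calls is at most $\sqrt\kappa\log\frac1\varepsilon+1$.
\end{corollary}

\begin{proof}
Here $\zeta=1/\kappa$, so $(1-\zeta)^T\le e^{-T/\kappa}\le\varepsilon$. The expected number of calls is $pT$.
\end{proof}

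\section{Application to Federated Learning}\label{sec:fl}

Suppose that $n$ clients hold $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\R^d$ and seek the minimizer $z_\star$ of their sum. For $x=(x^1,\dots,x^n)\in\R^{nd}$, put $f(x)\coloneqq\sum_i f_i(x^i)$, and let $\psi$ be the indicator function of the subspace $\{x^1=\dots=x^n\}$. Assumptions~\ref{as:f} and~\ref{as:psi} hold with the same $L$ and $\mu$, the solution is $x_\star=(z_\star,\dots,z_\star)$, and the prox averages the blocks. Subgradients of $\psi$ lie in the orthogonal complement
\[
S\coloneqq\bigl\{h\in\R^{nd}:h^1+\dots+h^n=0\bigr\}.
\]
Hence $h_\star\in S$, and if $h_0\in S$ then $h_t\in S$ for all $t$. In that case the prox in \eqref{eq:x} returns the average of the blocks of $\hat x_{t+1}$, and \eqref{eq:alg} is the \alg{Scaffnew} method of \citet{MMSR}. Corollary~\ref{cor:complexity} becomes their communication bound.

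\begin{corollary}
With $\gamma=1/L$ and $p=1/\sqrt\kappa$, \alg{Scaffnew} reaches $\E[\Psi_T]\le\varepsilon\Psi_0$ using at most $\sqrt\kappa\log\frac1\varepsilon+1$ communication rounds in expectation.
\end{corollary}

\section{Extensions}\label{sec:ext}

The next two results are Theorems~5.5 and~5.7 of \citet{MMSR}. We reprove them in Appendices~\ref{app:stoch} and~\ref{app:dec}.

\subsection{Stochastic gradients}

Replace $\nabla f(x_t)$ in \eqref{eq:hat} by a random vector $g_t$, and draw $\theta_t$ independently of $g_t$ and of the past. Write $D_t\coloneqq f(x_t)-f(x_\star)-\langle h_\star,x_t-x_\star\rangle\ge0$.

\begin{assumption}\label{as:g}
For some constants $A,C\ge0$ and all $t$, we have $\E_t[g_t]=\nabla f(x_t)$ and $\E_t\|g_t-h_\star\|^2\le2AD_t+C$.
\end{assumption}

\begin{theorem}\label{thm:stoch}
Under Assumptions~\ref{as:f}, \ref{as:psi} and~\ref{as:g}, if $\gamma>0$, $\gamma A\le1$ and $0<p\le1$, then
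\[
\E[\Psi_T]\le(1-\zeta)^T\Psi_0+\frac{\gamma^2C}{\zeta},\qquad\zeta=\min\{\gamma\mu,p^2\}.
\]
\end{theorem}

\subsection{Decentralized training}

In the setting of Section~\ref{sec:fl}, let the clients communicate through a symmetric, doubly stochastic, positive semidefinite matrix $W\in\R^{n\times n}$ whose second largest eigenvalue is $1-\delta<1$. For a parameter $\tau>0$, \alg{Decentralized Scaffnew} keeps \eqref{eq:hat} and \eqref{eq:h}, and replaces \eqref{eq:x} by
\begin{equation}\label{eq:gossip}
x_{t+1}=\hat x_{t+1}-\theta_tK\hat x_{t+1},\qquad K\coloneqq\tfrac{\gamma\tau}p(I_n-W)\otimes I_d .
\end{equation}

\begin{theorem}\label{thm:dec}
Let $0<\gamma\le1/L$, $0<p\le1$ and $0<\tau\le p/\gamma$. Start from $x_0=(z_0,\dots,z_0)$ and $h_0=0$. The average $\bar x_T$ of the blocks of $x_T$ obeys
\[
\E\|\bar x_T-z_\star\|^2\le\bigl(1-\min\{\gamma\mu,p\gamma\tau\delta\}\bigr)^T\Bigl(\|z_0-z_\star\|^2+\frac{\gamma}{p\tau\delta n}\sum_{i=1}^n\|\nabla f_i(z_\star)\|^2\Bigr).
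\]
\end{theorem}

\paragraph{Limitations.} Our contribution is the proof; none of the rates is new. Since we keep the original Lyapunov function, for which the one-step factor $1-p^2$ is attained, we do not recover the improvement of \citet{HH} for small $p$. We also do not treat the general random operators of \citet{CR}.

\appendix

\section{Basic Facts}\label{app:facts}

By definition, $s\in\partial\psi(y)$ means that $\psi(z)\ge\psi(y)+\langle s,z-y\rangle$ for all $z$.

\paragraph{Monotonicity.} If $s\in\partial\psi(y)$ and $s'\in\partial\psi(y')$, then $\langle s-s',y-y'\rangle\ge0$. This is the sum of the two defining inequalities, taken at $z=y'$ and $z=y$.

\paragraph{Optimality.} If $\varphi$ is differentiable and $y$ minimizes $\varphi+\psi$, then $-\nabla\varphi(y)\in\partial\psi(y)$. Indeed, convexity of $\psi$ gives $0\le\varphi(y+r(z-y))-\varphi(y)+r(\psi(z)-\psi(y))$ for $0<r\le1$; divide by $r$ and let $r\to0$. The choice $\varphi=f$ gives $-h_\star\in\partial\psi(x_\star)$. For the prox in \eqref{eq:x}, the same fact gives
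\[
\partial\psi(x_{t+1})\ni\tfrac p\gamma\bigl(\hat x_{t+1}-\tfrac\gamma ph_t-x_{t+1}\bigr)=-h_{t+1}.
\]

\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

Redefine $v_t\coloneqq a_t-\gamma(g_t-h_\star)$. Then \eqref{eq:dyn} still holds, and so does Lemma~\ref{lem:coin}. Averaging \eqref{eq:key} first over $\theta_t$ and then over $g_t$ gives
\[
\E_t[\Psi_{t+1}]\le\E_t\|v_t\|^2+(1-p^2)\|b_t\|^2 .
\]
The first inequality in \eqref{eq:chain} does not involve $\gamma$, and says that $\langle\nabla f(x_t)-h_\star,a_t\rangle\ge D_t+\frac\mu2\|a_t\|^2$. With Assumption~\ref{as:g} and $\gamma A\le1$, it yields
\[
\E_t\|v_t\|^2\le\|a_t\|^2-2\gamma\bigl(D_t+\tfrac\mu2\|a_t\|^2\bigr)+\gamma^2(2AD_t+C)\le(1-\gamma\mu)\|a_t\|^2+\gamma^2C .
\]
Thus $\E[\Psi_{t+1}]\le(1-\zeta)\E[\Psi_t]+\gamma^2C$. Iterate, and use $\sum_{k\ge0}(1-\zeta)^k=1/\zeta$. \qed

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

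The symmetric matrix $K$ has range $S$ and satisfies $Kx_\star=0$. Its eigenvalues on $S$ lie in $[\lambda,1]$, where $\lambda\coloneqq\gamma\tau\delta/p$. Since $h_0,h_\star\in S$, the updates \eqref{eq:h} and \eqref{eq:gossip} keep $b_t$ in $S$. Let $K^{-1}$ be the inverse of $K$ on $S$, and let $M\coloneqq K^{-1}-I$, which is positive semidefinite on $S$. Writing $\|b\|_M^2\coloneqq\langle Mb,b\rangle$, and likewise for $K^{-1}$, define
\[
\Phi_t\coloneqq\Psi_t+\|b_t\|_M^2=\|a_t\|^2+\|b_t\|_{K^{-1}}^2 .
\]

\paragraph{Step 1 (One inequality for both outcomes).} We claim that
\begin{equation}\label{eq:keydec}
\Phi_{t+1}\le\|v_t+(p-\theta_t)b_t\|^2+(1-\theta_t)\|b_t\|^2+\|b_t\|_M^2 .
\end{equation}
The identities \eqref{eq:dyn} still hold, and for $\theta_t=0$ the claim is an equality. For $\theta_t=1$, put $e\coloneqq\hat x_{t+1}-x_\star$, so that $a_{t+1}=e-Ke$ and $b_t-b_{t+1}=Ke$. The orthogonal projection of $a_{t+1}$ onto $S$ is $K^{-1}Ke-Ke=M(b_t-b_{t+1})$. As $b_{t+1}\in S$,
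\[
2\langle a_{t+1},b_{t+1}\rangle=2\langle M(b_t-b_{t+1}),b_{t+1}\rangle\le\|b_t\|_M^2-\|b_{t+1}\|_M^2,
\]
where the gap is $\|b_t-b_{t+1}\|_M^2\ge0$. Adding $\|a_{t+1}-b_{t+1}\|^2+\|b_{t+1}\|_M^2$ to both ends and using \eqref{eq:dyn} proves \eqref{eq:keydec}.

\paragraph{Step 2 (Averaging over the coin).} Average \eqref{eq:keydec} as in \eqref{eq:avg}, then apply Lemma~\ref{lem:grad} and $\|b_t\|^2\ge\lambda\|b_t\|_{K^{-1}}^2$:
\[
\E_t[\Phi_{t+1}]\le(1-\gamma\mu)\|a_t\|^2+\|b_t\|_{K^{-1}}^2-p^2\|b_t\|^2\le\bigl(1-\min\{\gamma\mu,p^2\lambda\}\bigr)\Phi_t .
\]
The theorem follows by iterating, because $p^2\lambda=p\gamma\tau\delta$, $n\|\bar x_T-z_\star\|^2\le\|a_T\|^2\le\Phi_T$, and
\[
\Phi_0\le\|a_0\|^2+\frac{\|b_0\|^2}{\lambda}=n\|z_0-z_\star\|^2+\frac{\gamma}{p\tau\delta}\sum_{i=1}^n\|\nabla f_i(z_\star)\|^2. \tag*{\qedsymbol}
\]

\end{document}
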